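# SHARP LIMITS FOR ORACLE PRESMOOTHING IN FUNCTIONAL LINEAR PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferraty, González-Manteiga, Martínez-Calvo, and Vieu (2012) obtained a second order gain in prediction over the functional principal components (FPCA) estimator, using an oracle presmoothing parameter that depends on the new curve. We find how large the gain can be when the oracle chooses both this parameter and the truncation level for each new curve. The curves are Gaussian, with regularly spaced eigenvalues of order $j^{-a}$, and the slopes have bounded norm and signal bounded below. With high probability over the training curves, no monotone spectral filter, tuned in the same way, improves on the presmoothed estimator by more than a constant factor at any such slope. The largest gain over the equally tuned FPCA estimator has exact order $n^{1/(1+\max(a,2))}$. For slopes with polynomially decaying coefficients we obtain the exact rates of both estimators, and show that no data-driven rule attains them uniformly under Gaussian errors.

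**Key words and phrases:** Functional linear regression, functional principal components analysis, lower bound, monotone filter, oracle risk, presmoothing.

## 1. Introduction

Regression on curves requires regularization, and the amount of it that suits one new curve need not suit another. It is therefore natural to ask what each method could achieve if it were tuned to the curve at which a prediction is wanted. We study this question in the model
$$Y=\langle\theta,X\rangle+\epsilon, \tag{1.1}$$
where $X$ is a centered random element of a real separable Hilbert space $H$ and $\theta\in H$.

The FPCA estimator of Cardot, Ferraty, and Sarda (1999) regresses $Y$ on the first $k$ empirical principal components. Its rates were studied by Cai and Hall (2006) and Hall and Horowitz (2007). Ferraty et al. (2012) showed that kernel presmoothing of the responses adds a constant $\alpha$ to each of the $k$ retained eigenvalues. In their Remark 6, they optimized the conditional prediction error over small $\alpha$ at a given $k$. The resulting oracle value depends on $\theta$ and on the new curve. It gives a second order gain, provided that the truncation bias is negligible.

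When the tuning does not depend on the new curve, later work has left little room for more. Dhillon et al. (2013) proved, for fixed designs, that principal component regression is within a factor 4 of ridge regression. For Gaussian random designs with bounded signal-to-noise ratio, Kim et al. (2026) proved that it is within a constant factor of every monotone spectral filter, at every instance.

These comparisons do not cover an oracle that sees the new curve. Such oracles were studied for multivariate ridge regression by Hellton and Hjort (2018). In density estimation, Hazelton (1998) and Sain and Scott (2002) observed that a local bandwidth can cancel the bias exactly, and Devroye and Lugosi (2000) proved that ideal local bandwidths cannot be imitated from data. We use the same idea of bias cancellation. Our aim is to determine its full extent over the class of all monotone filters.

We let the oracle choose both $k$ and $\alpha$ for each new curve, and we give its competitors the same freedom. For Gaussian curves with regularly spaced eigenvalues of order $j^{-a}$, and for bounded slopes with signal bounded below, we obtain three results.

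First, the two-parameter presmoothed family matches the entire class of monotone filters up to a constant, at every slope. Second, FPCA does not: its largest loss has exact order $n^{1/3}$ if $a\le2$ and $n^{1/(a+1)}$ if $a\geq2$. Thus the optimality that Kim et al. (2026) found for principal components passes to the presmoothed estimator under curve-dependent tuning. Third, for every fixed slope with coefficients of exact polynomial order, the two estimators have different polynomial rates. In the Brownian model simulated by Ferraty et al. (2012), these are $n^{-5/6}$ for FPCA and $n^{-1}$ for presmoothing.

Section 2 defines the estimators and their risks. Section 3 states the results, Section 4 gives two examples, and Section 5 contains comments. The proofs, followed by the technical lemmas, are in the Appendix.

## 2. Functional Linear Model and Oracle Risks

Let $(X_i,Y_i)$, $1\le i\le n+1$, be independent copies of $(X,Y)$. The first $n$ pairs form the training sample. Let $\Gamma$ be the covariance operator of $X$, with eigenelements $(\lambda_j,v_j)$. Put $\Gamma_n=n^{-1}\sum_{i\le n}\langle X_i,\cdot\rangle X_i$ and $\Delta_n=n^{-1}\sum_{i\le n}\langle X_i,\cdot\rangle Y_i$, and let $(\hat\lambda_j,\hat v_j)$ be the ordered eigenelements of $\Gamma_n$. We write $E_{\mathcal X^n}$ for expectation given $X_1,\dots,X_n$. Two assumptions are made throughout.

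(H.1) $X$ is centered Gaussian, and $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

(H.2) The $v_j$ form a basis of $H$, and $\lambda_j\le C_0j^{-a}$ and $\lambda_j-\lambda_{j+1}\ge C_0^{-1}j^{-a-1}$ for some $a>1$ and all $j$.

The spacing condition is that of Hall and Horowitz (2007). Under (H.2), $\lambda_j$ has exact order $j^{-a}$, and $\Gamma_n$ has rank $n$ almost surely.

A *monotone filter* is a vector $f$ with $1\ge f_1\ge\dots\ge f_n\ge0$. It defines the estimator
$$\hat\theta^f=\sum_{j=1}^n f_j\frac{\Delta_n\hat v_j}{\hat\lambda_j}\hat v_j .$$
The presmoothed estimator corresponds to
$$f_j^{k,\alpha}=\frac{\hat\lambda_j}{\hat\lambda_j+\alpha}1_{\{j\le k\}},\qquad 0\le k\le n,\quad\alpha\ge0,$$
and FPCA to $\alpha=0$. The class also contains iterated Tikhonov regularization, gradient flow, and presmoothing with separate parameters $\alpha_1\le\alpha_2\le\cdots$.

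Given the curves, the variables $\Delta_n\hat v_j/\hat\lambda_j$ are uncorrelated, with means $\langle\theta,\hat v_j\rangle$ and variances $\sigma^2/(n\hat\lambda_j)$. Set
$$\zeta_j=\frac{\langle X_{n+1},\hat v_j\rangle}{\hat\lambda_j^{1/2}},\qquad \hat S_k=\Big\langle X_{n+1},\ \theta-\sum_{j\le k}\langle\theta,\hat v_j\rangle\hat v_j\Big\rangle .$$
As in Lemma A.1 of Ferraty et al. (2012), the excess conditional prediction error is
$$\rho(f)=E_{\mathcal X^{n+1}}(Y_{n+1}-\langle X_{n+1},\hat\theta^f\rangle)^2-\sigma^2=V(f)+B(f)^2,$$
where, with $f_0=1$ and $f_{n+1}=0$,
$$V(f)=\frac{\sigma^2}{n}\sum_{j=1}^nf_j^2\zeta_j^2,\qquad B(f)=\sum_{k=0}^n(f_k-f_{k+1})\hat S_k. \tag{2.1}$$

We compare four risks:
$$R_0=\min_kE_{\mathcal X^n}\rho(f^{k,0}),\qquad R_{\rm pc}=E_{\mathcal X^n}\min_k\rho(f^{k,0}),$$
$$R_{\rm pre}=E_{\mathcal X^n}\inf_{k,\alpha}\rho(f^{k,\alpha}),\qquad R_{\rm mon}=E_{\mathcal X^n}\inf_{f\text{ monotone}}\rho(f).$$
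The first is the risk of FPCA with the best single truncation level. In the other three, the tuning depends on the new curve. Clearly $R_{\rm mon}\le R_{\rm pre}\le R_{\rm pc}\le R_0$.

## 3. Limits of Presmoothing

Fix $0<L_0<\lambda_1^{1/2}L$ and let
$$\Theta=\{\theta\in H:\ \|\theta\|\le L,\ \langle\Gamma\theta,\theta\rangle\ge L_0^2\}.$$
Fix also $\delta\in(0,1)$. All results hold for $n\ge n_0$ on an event $\Omega_n$ of probability at least $1-\delta$, defined at (A.1). This event concerns only the training curves and does not depend on $\theta$. The positive constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $\Gamma,\sigma,L,L_0,\delta$, unless stated otherwise.

### 3.1. Optimality among monotone filters

Write $\theta_j=\langle\theta,v_j\rangle$ and $\xi_j=\lambda_j^{-1/2}\langle X_{n+1},v_j\rangle$, and define
$$S_k=\sum_{j>k}\lambda_j^{1/2}\theta_j\xi_j,\qquad \tau_k^2=\sum_{j>k}\lambda_j\theta_j^2,\qquad K=\max\{m\ge0:\ n\tau_m^2\ge m\}.$$
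Thus $S_k$ is the population truncation bias at the new curve, and $K$ is the usual balancing index. Put
$$p_m=P\Big(\min_{0\le k\le m}S_k>0\Big),\qquad w_m=P\Big(\min_{0\le k\le m}|S_k|>\sqrt{m/n}\Big).$$
Both sequences are nonincreasing and depend on $\theta$ only through the $|\theta_j|$.

**Theorem 1.** *Under (H.1) and (H.2), on $\Omega_n$ and uniformly over $\theta\in\Theta$,*
$$R_{\rm pre}\asymp R_{\rm mon}\asymp\frac1n\sum_{m=0}^Kp_m,\qquad R_{\rm pc}\asymp\frac1n\sum_{m=0}^\infty w_m .$$

**Remark 1.** No smoothness of $\theta$ is assumed. The two formulas differ for a simple reason. Presmoothing removes the bias as soon as the sequence $S_k$ changes sign, because $\alpha$ varies continuously. FPCA has to wait until the sequence lands near zero.

### 3.2. The largest gain

**Theorem 2.** *Under (H.1) and (H.2), on $\Omega_n$,*
$$R_{\rm mon}\ge c\,\big(R_0^{3/2}+n^{-1}\big)\qquad\text{for all }\theta\in\Theta, \tag{3.1}$$
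*and*
$$\sup_{\theta\in\Theta}\frac{R_{\rm pc}}{R_{\rm pre}}\asymp\sup_{\theta\in\Theta}\frac{R_0}{R_{\rm mon}}\asymp n^{1/(1+\max(a,2))}. \tag{3.2}$$

### 3.3. Rates at a fixed slope

The slopes that we use to attain (3.2) depend on $n$. For a fixed slope we assume the following.

(H.3) There are $b>1/2$ and $j_0\geq1$ such that $|\theta_j|\asymp j^{-b}$ for $j\ge j_0$.

Constants may now depend also on those in (H.3). Put $s=a+2b-1>1$ and $s_*=(\sqrt{17}-1)/2$.

**Theorem 3.** *Under (H.1)–(H.3), for $\theta\in\Theta$ and on $\Omega_n$,*
$$R_{\rm pre}\asymp R_{\rm mon}\asymp\begin{cases}n^{-3s/(2s+2)},&s<2,\\ n^{-1}\log n,&s=2,\\ n^{-1},&s>2,\end{cases}
\qquad
R_{\rm pc}\asymp\begin{cases}n^{-s(s+3)/((s+1)(s+2))},&s<s_*,\\ n^{-(s+2)/(s+3)}\log n,&s=s_*,\\ n^{-(s+2)/(s+3)},&s>s_*.\end{cases}$$

**Remark 2.** In all cases $nR_{\rm pc}\ge cn^{1/(s+3)}$, and $1/(s+3)>(2-s)/(2s+2)$ for $s>1$. Hence $R_{\rm pc}/R_{\rm pre}$ grows polynomially at every slope satisfying (H.3).

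A standard hypercube argument shows that these rates cannot be reached uniformly from data.

**Proposition 1.** *Under the assumptions of Theorem 3, let $\epsilon$ be Gaussian. On $\Omega_n$, every predictor $\tilde m$ computed from the training sample and $X_{n+1}$ satisfies*
$$\sup_{\theta':\,|\theta_j'|=|\theta_j|\ \forall j}E^{\theta'}_{\mathcal X^n}\big(\tilde m-\langle\theta',X_{n+1}\rangle\big)^2\ge c\,n^{-s/(s+1)}.$$

Theorem 3 holds uniformly over these $\theta'$, and all its rates are polynomially smaller than $n^{-s/(s+1)}$.

## 4. Examples

### 4.1. An extremal slope

Let $q=\lfloor n^{1/(1+\max(a,2))}\rfloor$ and $I=\lceil\frac12\log_2(n/q)\rceil$. Put $k_0=1$ and, for $1\le i\le I$,
$$n_i=\min(i,I+1-i)^4,\qquad k_i=k_{i-1}+n_i .$$
Then $k_i\le2i^5$, so $k_I<q$ for large $n$. For a small constant $\kappa>0$, define $\theta$ by
$$\lambda_j^{1/2}\theta_j=\begin{cases}L_0,&j=1,\\ \kappa2^{-i}n_i^{-1/2},&k_{i-1}<j\le k_i,\\ \kappa2^{-I},&j=q,\\ 0,&\text{otherwise.}\end{cases} \tag{4.1}$$
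The steps of $S_k$ are fine enough to make an early change of sign likely, and coarse enough to jump over a neighbourhood of zero. We show in Section A.2 that $R_{\rm pre}\asymp1/n$ and $R_{\rm pc}\asymp q/n$.

### 4.2. Brownian curves

In Case B of Ferraty et al. (2012), $X$ is Brownian motion on $[0,1]$ and $\theta(t)=\log(15t^2+10)+\cos(4\pi t)$. With $\nu_j=(j-1/2)\pi$, we have $\lambda_j=\nu_j^{-2}$ and $v_j(t)=\sqrt2\sin(\nu_jt)$. Two integrations by parts give $\theta_j=\sqrt2\,\theta(0)/\nu_j+O(j^{-2})$, and $\theta(0)\ne0$. So $a=2$, $b=1$, $s=3$, and
$$R_{\rm pc}\asymp n^{-5/6},\qquad R_{\rm pre}\asymp n^{-1}.$$

## 5. Comments

The expansion of Ferraty et al. (2012) guarantees a gain when $\alpha$ is small and the truncation bias is negligible. We impose neither restriction, and the large gains come from that bias. Under (H.1) and (H.2), the gain on $\Theta$ never exceeds order $n^{1/3}$, and more elaborate monotone filters add at most a constant factor.

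These results concern oracle risks, and they let $k$ as well as $\alpha$ depend on the new curve. They bound what any bias–variance optimization at a given curve can promise. By Proposition 1, that promise can exceed by a power of $n$ what any feasible rule delivers uniformly. The proofs use both Gaussianity and the spacing of the eigenvalues, and we do not know how far these can be relaxed.

## Appendix

Put $\omega_j=1+\log j$, $g_j=\omega_j\lambda_j^{1/2}$, and
$$\Omega_n=\big\{|\langle(\Gamma_n-\Gamma)v_j,v_l\rangle|\le Mn^{-1/2}g_jg_l\ \text{ for all }j,l\big\}. \tag{A.1}$$
For $M\ge1$, Bernstein's inequality bounds the failure probability for the pair $(j,l)$ by $2e^{-cM\omega_j\omega_l}\le2(ejl)^{-cM}$, with $c$ absolute. We fix $M$ so large that $P(\Omega_n)\ge1-\delta$ for all $n$.

From now on the training curves are fixed in $\Omega_n$, $n$ is large, and $P,E$ are conditional on these curves. Fix $\gamma\in(1/(a+1),1/2)$ and let $J=\lfloor n^\gamma\rfloor$. We write $d_j=\lambda_j^{1/2}|\theta_j|$, and $N$ denotes a standard normal variable with density $\phi$. The sequence $(S_k)$ has the law of $(W(\tau_k^2))$ for a Brownian motion $W$.

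Since $K\le n\tau_K^2\le nL^2\lambda_{K+1}$, we have $K\le Cn^{1/(a+1)}$. Thus $J/(K+1)$ grows polynomially. For $m>K$,
$$\tau_m^2<\frac{K+1}n,\qquad w_m\le P\big(|S_m|>\sqrt{m/n}\big)\le2e^{-m/(2K+2)}. \tag{A.2}$$
The events $G_m$ and the constants $\eta,c_1$ used below are those of Lemma A.2.

### A.1. Proof of Theorem 1

Let $e_{\rm pc},e_{\rm pre},e_{\rm mon}$ be the infima whose expectations are $R_{\rm pc},R_{\rm pre},R_{\rm mon}$. Taking $k=0$ shows that each is at most $S_0^2$.

*Upper bounds.* Let $1\le m\le J$ and suppose that $G_m$ holds. For $k\le m$ and all $\alpha$, we then have $V(f^{k,\alpha})\le Cm/n$ and $|\hat S_k-S_k|\le\sqrt{m/n}$. Consequently
$$P(ne_{\rm pc}>Cm)\le w_m+P(G_m^c).$$

Now suppose, in addition to $G_m$, that $S_k\operatorname{sgn}S_0\le\sqrt{m/n}$ for some $k\le m$. If $|\hat S_k|\le2\sqrt{m/n}$, take $\alpha=0$. Otherwise $\hat S_k$ and $S_0$ have opposite signs. The continuous function $\alpha\mapsto B(f^{k,\alpha})$ equals $\hat S_k$ at zero and tends to $\hat S_0=S_0$ at infinity, so it vanishes somewhere. In both cases $e_{\rm pre}\le Cm/n$. By symmetry,
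$$P(ne_{\rm pre}>Cm)\le2u_m+P(G_m^c),\qquad u_m=P\Big(\min_{k\le m}S_k>\sqrt{m/n}\Big).$$

By (A.2) and Lemma A.2, the event $\{ne_{\rm pc}>CJ\}$ has probability smaller than any power of $1/n$. Since $ES_0^4\le C$, it contributes $o(1/n)$ to both risks. Summing over $m\le J$ gives
$$nR_{\rm pc}\le C\sum_{m\ge0}w_m,\qquad nR_{\rm pre}\le C\sum_{m\ge0}u_m,$$
where additive constants are absorbed because $w_0=1$ and $u_0=1/2$.

For $m\le K$, use $u_m\le p_m$. For $m>K$, Lemma A.3 and (A.2) give $u_m\le Cp_Ke^{-m/(2K+2)}$, which is trivial if $\tau_m=0$. Therefore
$$\sum_{m>K}u_m\le C(K+1)p_K\le C\sum_{m\le K}p_m .$$
This proves both upper bounds.

*A parametric lower bound.* The variances of $S_0$ and $\zeta_1$ are bounded below, the latter by Lemma A.1. Use Kolmogorov's inequality for $(S_k)$, and Lemma A.2 with a large fixed $m$. With probability at least $1/2$ we get $|S_0|\ge c$, $|\zeta_1|\ge c$, and $\max_k|\hat S_k|\le C$. On this event, (2.1) gives $|B(f)-S_0|\le Cf_1$ and $V(f)\ge cf_1^2/n$ for every monotone $f$. Hence
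$$nR_{\rm mon}\ge c. \tag{A.3}$$

*Lower bound for FPCA.* Let $m_0\le m\le J$, where $m_0$ is a large constant. Suppose that $G_m$ holds and that $\min_{k\le m}|S_k|>\sqrt{m/n}$. Then $|\hat S_k|\ge\frac12\sqrt{m/n}$ for $k\le m$, while $V(f^{k,0})\ge cm/n$ for $k>m$. So $P(ne_{\rm pc}\ge cm)\ge w_m-P(G_m^c)$. Sum over $m$, using (A.2) for $m>J$, to get $nR_{\rm pc}\ge c\sum_mw_m-C$. The additive constant is removed by (A.3).

*Lower bound for monotone filters.* Let $m_0\le m\le K$, so that $\tau_m\ge\sqrt{m/n}$. Define
$$A_m=\Big\{\min_{k\le m}S_k>2\tau_m\Big\}\cap\Big\{\min_{m<k\le n}S_k\ge-\tau_m\Big\}.$$
The $S_k$ have nonnegative covariances. By Slepian's (1962) inequality, $P(A_m)$ is at least the product of the probabilities of the two events. The first is at least $cp_m$ by Lemma A.3. The second is at least $P(|N|\le1)$ by the reflection principle. Thus $P(A_m)\ge cp_m$.

On $A_m\cap G_m$, take any monotone $f$ with $V(f)\le c_1\sigma^2m/(4n)$. Monotonicity gives $V(f)\ge c_1\sigma^2f_i^2\,i/n$ for $m\le i\le J$, so $f_i\le\frac12\sqrt{m/i}$ in this range. The weights $f_k-f_{k+1}$ are nonnegative, sum to one, and give mass $f_{m+1}\le1/2$ to the indices $k>m$. Hence
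$$\sum_k(f_k-f_{k+1})S_k\ge\tau_m-\frac{\tau_m}2\ge\frac12\sqrt{m/n}.$$
Summation by parts gives
$$\sum_k(f_k-f_{k+1})|\hat S_k-S_k|\le n^{-1/2}\Big(m^{1/2-\eta}+\sum_{m<i\le J}f_i\,i^{-1/2-\eta}\Big)\le Cm^{-\eta}\sqrt{m/n}.$$
If $m_0$ is large enough, then $B(f)\ge\frac14\sqrt{m/n}$.

So on $A_m\cap G_m$ every monotone filter has $\rho(f)\ge cm/n$. Summing over $m$ gives $nR_{\rm mon}\ge c\sum_{m\le K}p_m-C$, and (A.3) again removes the constant. Since $R_{\rm mon}\le R_{\rm pre}$, the proof is complete. ∎

### A.2. Proof of Theorem 2

Take $k=K+1\le J$. Lemma A.1 gives $E\zeta_j^2\le C$ for $j\le k$, and $E\hat S_k^2\le2\tau_k^2+Ck/n$. Thus $R_0\le C(K+1)/n$ by (A.2). By Lemma A.3, $p_m\ge c\tau_m$. Theorem 1 then yields
$$nR_{\rm mon}\ge c(1+K\tau_K)\ge c\big(1+(K+1)^{3/2}n^{-1/2}\big),$$
which proves (3.1). It follows that
$$\frac{R_{\rm pc}}{R_{\rm pre}}\le\frac{R_0}{R_{\rm mon}}\le C\min\big(nR_0,R_0^{-1/2}\big)\le C\min\big(n^{1/(a+1)},n^{1/3}\big).$$

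For the converse, take the slope (4.1). We have $2^{-I}\asymp\sqrt{q/n}$, $q^{a+1}\le n$ and $q^3\le n$. Therefore
$$\sum_{j\ge2}\theta_j^2\le C\kappa^2\Big(\sum_i4^{-i}i^{5a}+\frac{q^{a+1}}n\Big)\le C\kappa^2 .$$
Since $\theta_1<L$, a small fixed $\kappa$ ensures $\theta\in\Theta$. Also $\tau_{k_i}\asymp2^{-i}$ for $0\le i\le I$.

Apply Lemma A.4(a) to each initial run of blocks, with $t_i=2^{-i}$ and $\varepsilon_i=\kappa n_i^{-1/2}$. The sum of the $\varepsilon_i$ is bounded independently of $I$, so $p_{k_i}\le C2^{-i}$ for all $i\le I$. As $p_m=0$ for $m\ge q$,
$$\sum_mp_m\le C\Big(1+\sum_in_i2^{-i}+q2^{-I}\Big)\le C .$$

On the other hand, $S_k=S_{k_I}$ for $k_I\le k<q$. For $m<q$, a union bound gives
$$1-w_m\le\sqrt{m/n}\sum_{k\le k_I}\tau_k^{-1}\le C\sqrt{m/n}\sum_{i\le I}n_i2^i\le C\sqrt{m/n}\;2^I\le C\sqrt{m/q}.$$
Thus $\sum_mw_m\ge cq$. By Theorem 1, $R_{\rm pre}\asymp1/n$ and $R_{\rm pc}\ge cq/n$, which proves (3.2). Since $K<q$, we also have $R_{\rm pc}\le R_0\le Cq/n$. ∎

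### A.3. Proof of Theorem 3

Here $d_j\asymp j^{-(s+1)/2}$ for $j\ge j_0$, $\tau_m\asymp m^{-s/2}$ for $m\geq1$, and $K\asymp n^{1/(s+1)}$.

Lemma A.3 gives $p_m\ge cm^{-s/2}$. For the reverse bound, apply Lemma A.4(a) with $k_i=2^ij_0$, $t_i=k_i^{-s/2}$, $\varepsilon_i=C2^{-i/2}$, and $I$ maximal subject to $k_I\le m$. So $p_m\asymp m^{-s/2}$, and the rates of $R_{\rm pre}$ and $R_{\rm mon}$ follow from Theorem 1.

For FPCA, put $q_m=(n/m)^{1/(s+2)}$. We claim that
$$w_m\asymp\min\{1,(q_m/m)^{s/2}\},\qquad 1\le m\le K. \tag{A.4}$$
Write $r=\sqrt{m/n}=q_m^{-(s+2)/2}$, and note that $q_m\ge q_K\to\infty$.

The upper bound needs proof only when $m\geq\lceil q_m\rceil$. Use Lemma A.4(b) with $k_i=2^i\lceil q_m\rceil$, $t_i=k_i^{-s/2}$, and $I$ maximal subject to $k_I\le m$. On block $i$,
$$d_j+d_j^2/r\le Ct_i\big(k_i^{-1/2}+(q_m/k_i)^{1+s/2}\big)\le C2^{-i/2}t_i .$$
The lemma therefore gives $w_m\le C(q_m/m)^{s/2}$.

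For the lower bound we may assume $m\ge2j_0$, by monotonicity. Let $q=\min(m,\lfloor\kappa q_m\rfloor)$ for a small constant $\kappa$. Since $r\le\tau_m$, Lemma A.3 gives
$$P\Big(\min_{q\le k\le m}S_k>r\Big)\ge c\,\tau_m/\tau_q\ge c(q/m)^{s/2}.$$
For $k<q$ we have $\tau_k^2-\tau_q^2\ge c(q-k)q^{-s-1}$. So, given $(S_k)_{k\ge q}$, the probability that $|S_k|\le r$ for some $k<q$ is at most
$$\sum_{k<q}r(\tau_k^2-\tau_q^2)^{-1/2}\le Crq^{(s+2)/2}\le C\kappa^{(s+2)/2}\le\tfrac12 .$$
This proves (A.4).

For $m>K$, apply Lemma A.4(b) with the blocks and the radius used for $w_K$, and with $D=\{|S_m|>\sqrt{m/n}\}$. By (A.2) and (A.4), $w_m\le Cw_Ke^{-m/(4K+4)}$. Hence $\sum_{m>K}w_m\le C\sum_{m\le K}w_m$.

Finally, set $m_1=n^{1/(s+3)}$ and $\beta=s(s+3)/(2s+4)$, so that $(q_m/m)^{s/2}=(m_1/m)^\beta$. Theorem 1 gives
$$nR_{\rm pc}\asymp m_1+\sum_{m_1<m\le K}(m_1/m)^\beta .$$
This has order $m_1$ if $\beta>1$ and $m_1\log n$ if $\beta=1$. If $\beta<1$, it has order $m_1^\beta K^{1-\beta}\asymp n^{2/((s+1)(s+2))}$. The sign of $\beta-1$ is that of $s^2+s-4$, whose positive root is $s_*$. ∎

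### A.4. Proof of Proposition 1

We may assume that the risks are finite. Let $\tilde c_j$ be the expectation of $\tilde m\,\xi_j$ given the training sample. By Bessel's inequality, the risk at $\theta'$ is at least
$$\sum_{K<j\le2K}E^{\theta'}(\tilde c_j-\lambda_j^{1/2}\theta_j')^2 .$$
Reversing the sign of one such $\theta_j'$ gives a law of the responses at Kullback–Leibler divergence $2n\theta_j^2\langle\Gamma_nv_j,v_j\rangle/\sigma^2$ from the original. On $\Omega_n$ this is at most $Cnd_j^2\le C$. By the two-point inequality, the average of the $j$th term over the two signs is at least $cd_j^2$. Averaging over all signs in the block gives the bound $c\sum_{K<j\le2K}d_j^2\asymp n^{-s/(s+1)}$. ∎

### A.5. Technical lemmas

The first lemma follows the relative perturbation method of Jirak and Wahl (2023). We prove the form that we need.

**Lemma A.1.** *There is $\eta\in(0,1/4)$ such that, for $j\le J$,*
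$$\hat\lambda_j\asymp\lambda_j,\qquad\|\Gamma^{1/2}(\hat v_j-v_j)\|\le n^{-\eta}\lambda_j^{1/2},$$
*where signs are chosen so that $\langle\hat v_j,v_j\rangle\ge0$. Moreover, for $\|\theta\|\le L$ and $0\le k\le n$,*
$$\{E(\hat S_k-S_k)^2\}^{1/2}\le Cn^{-1/2}(k\wedge J)^{1/2-2\eta}.$$

**Proof.** For $j<l$, (H.2) gives $\lambda_j-\lambda_l\ge c(j^{-a}-l^{-a})\ge c\lambda_j(1-j/l)$. Hence
$$\frac{\lambda_{j\wedge l}}{|\lambda_j-\lambda_l|}\le C\frac{j\vee l}{|j-l|},\qquad\sum_{l\ne j}\frac{g_l^2}{|\lambda_j-\lambda_l|}\le Cj\omega_j^3. \tag{A.5}$$

Let $u$ be a unit eigenvector of $\Gamma+t(\Gamma_n-\Gamma)$, $0\le t\le1$, with eigenvalue $z$ and coordinates $u_l=\langle u,v_l\rangle$. Put $A(u)=\sum_lg_l|u_l|\in(0,\infty)$. By (A.1),
$$|z-\lambda_l|\,|u_l|\le Mn^{-1/2}g_lA(u). \tag{A.6}$$
Let $z_0=2\lambda_1$ and $z_j=(\lambda_j+\lambda_{j+1})/2$. If $z=z_j$ for some $j\le J$, then (A.6), (A.5) and (H.2) imply
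$$1\le Mn^{-1/2}\sum_l\frac{g_l^2}{|z_j-\lambda_l|}\le Cn^{-1/2}J\omega_J^3,$$
which is false for large $n$. The ordered eigenvalues are continuous in $t$, so $z_j<\hat\lambda_j<z_{j-1}$ for $j\le J$. In particular $\hat\lambda_j\asymp\lambda_j$, and $|\hat\lambda_j-\lambda_l|\ge|\lambda_j-\lambda_l|/2$ for $l\ne j$.

Now (A.5) and (A.6) give $A(\hat v_j)\le g_j+A(\hat v_j)/2$. Writing $D_{jl}=\langle\hat v_j-v_j,v_l\rangle$, we obtain
$$|D_{jl}|\le\frac{4Mg_jg_l}{n^{1/2}|\lambda_j-\lambda_l|}\quad(l\ne j),\qquad|D_{jj}|\le\Big(\sum_{l\ne j}D_{jl}^2\Big)^{1/2}\le Cn^{-1/2}j\omega_j^3 .$$
The last step uses (A.5) and $\lambda_j/|\lambda_j-\lambda_l|\le Cj$. It follows that
$$\|\Gamma^{1/2}(\hat v_j-v_j)\|\le\sum_l\lambda_l^{1/2}|D_{jl}|\le Cn^{-1/2}j\omega_j^4\lambda_j^{1/2}.$$
Since $\gamma<1/2$, the first assertion holds for small $\eta$.

Let $\Pi_k$ and $\hat\Pi_k$ project on the first $k$ population and empirical eigenvectors. The standard deviation of $\hat S_k-S_k$ is $\|\Gamma^{1/2}(\hat\Pi_k-\Pi_k)\theta\|$. For $1\le k\le J$, write
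$$(\hat\Pi_k-\Pi_k)\theta=\sum_{j\le k}\langle\theta,\hat v_j\rangle(\hat v_j-v_j)+\sum_{j\le k}\langle\theta,\hat v_j-v_j\rangle v_j .$$
The standard deviation is thus at most $2L\|T\|_{\rm op}$, where $T_{jl}=(\lambda_j^{1/2}+\lambda_l^{1/2})|D_{jl}|$ for $j\le k$ and $l\ge1$. With $i=j\vee l$, (A.5) gives
$$T_{jl}\le Cn^{-1/2}\,\frac{\omega_i^3\,i^{1-a/2}}{1+|j-l|}.$$
The submatrix with $l\le2k$ has all row and column sums at most $Cn^{-1/2}\omega_k^4k^{(1-a/2)_+}$, and this bounds its norm by Schur's test. The remaining submatrix has squared Hilbert–Schmidt norm at most
$$Cn^{-1}k\sum_{l>2k}\omega_l^6l^{-a}\le Cn^{-1}\omega_k^6k^{2-a}.$$
As $(1-a/2)_+<1/2$, the second assertion holds for $k\le J$ and small $\eta$.

For any $u\in H$, (A.1) and the Cauchy–Schwarz inequality give
$$|\langle(\Gamma_n-\Gamma)u,u\rangle|\le\frac M{\sqrt n}\sum_l\frac{g_l^2}{\lambda_l+\lambda_J}\,\langle(\Gamma+\lambda_J)u,u\rangle\le\tfrac12\langle(\Gamma+\lambda_J)u,u\rangle .$$
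So $\Gamma\preceq2\Gamma_n+\lambda_J$. For $k>J$, it follows that both $\hat S_k$ and $S_k$ have variance at most $C\lambda_J$. Finally, $\lambda_J\le Cn^{-1}J^{1-4\eta}$ for small $\eta$, because $\gamma(a+1)>1$. ∎

**Lemma A.2.** *There is $c_1>0$ such that, for $1\le m\le J$, the event $G_m$ on which*
$$|\hat S_k-S_k|\le n^{-1/2}\big((k\vee m)\wedge J\big)^{1/2-\eta}\quad(0\le k\le n),$$
$$c_1i\le\sum_{j\le i}\zeta_j^2\le i/c_1\quad(m\le i\le J),$$
*satisfies $P(G_m^c)\le C\exp(-m^\eta)$.*

**Proof.** Each $\hat S_k-S_k$ is centered Gaussian. By Lemma A.1, and because $n\le J^C$, the first condition fails with probability at most $C\sum_{i\ge m}i^C\exp(-ci^{2\eta})$.

Outside an event of probability $Ce^{-cm}$, we have $i/2\le\sum_{j\le i}\xi_j^2\le2i$ for all $i\ge m$. Outside an event of probability $2J\exp(-cn^{2\eta})$, Lemma A.1 gives $|(\hat\lambda_j/\lambda_j)^{1/2}\zeta_j-\xi_j|\le1/4$ for all $j\le J$. The triangle inequality in $\mathbb R^i$ now gives the second condition. ∎

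**Lemma A.3.** *Let $0\le q\le m$ and $\tau_m>0$, and put $Q(x)=P(\min_{q\le k\le m}S_k>x\tau_m)$. With absolute constants,*
$$Q(0)\ge\frac{\tau_m}{\pi\tau_q},\qquad Q(2)\ge cQ(0),\qquad Q(x)\le Ce^{-x^2/2}Q(0)\quad(x\ge0).$$

**Proof.** Brownian motion is positive on $[\tau_m^2,\tau_q^2]$ with probability $\pi^{-1}\arcsin(\tau_m/\tau_q)$. This gives the first bound.

Let $F(y)=P(y+S_k-S_m>0,\ q\le k\le m)$. This function is nondecreasing and vanishes for $y\le0$. We show that $F(y)/y$ is nonincreasing on $(0,\infty)$, by induction on the number of nondegenerate steps. If there are none, $F=1$ on $(0,\infty)$. Otherwise $F(y)=E\tilde F(y+dN)$ for $y>0$, where $d>0$ and $\tilde F$ corresponds to one step fewer. Then
$$\frac{F(y)}y=E(1+dN/y)_+\int_0^\infty\frac{\tilde F(z)}z\,\psi_y(z)\,dz,$$
where $\psi_y$ is the probability density on $(0,\infty)$ proportional to $z\phi((z-y)/d)$. The first factor is an even convex function of $1/y$, so it is nonincreasing in $y$. The family $\psi_y$ has monotone likelihood ratio, so the integral is nonincreasing too. This completes the induction.

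For $y>0$ we therefore have
$$F(\tau_m)\min(1,y)\le F(\tau_my)\le F(\tau_m)(1+y).$$
Inserting these inequalities in $Q(x)=EF(\tau_m(N-x))$ proves the other two bounds. ∎

Part (a) of the last lemma is a first-passage estimate of a familiar type; see Denisov, Sakhanenko, and Wachtel (2018) for asymptotic results. We need a uniform bound, and also a version in which the walk can jump over the forbidden set.

**Lemma A.4.** *Let $0\le k_0<\dots<k_I$ and $t_i=t_0\varrho^i$, with $t_0>0$ and $0<\varrho<1$. Suppose that*
$$\tau_{k_I}\le C_1t_I,\qquad\tau_{k_{i-1}}^2-\tau_{k_i}^2\ge t_i^2/C_1\quad(1\le i\le I),$$
*and let $\varepsilon_i\ge0$ satisfy $\sum_i\varepsilon_i\le C_1$. Let $D$ be an event determined by $(S_k)_{k\ge k_I}$.*

*(a) If $d_j\le\varepsilon_it_i$ whenever $k_{i-1}<j\le k_i$, then*
$$P(D,\ S_k>0\text{ for }k_0\le k\le k_I)\le C\varrho^IP(D)^{1/2}.$$

*(b) If $r>0$ and $2\max(d_j,d_j^2/r)\le\varepsilon_it_i$ whenever $k_{i-1}<j\le k_i$, the same bound holds with $|S_k|>r$ in place of $S_k>0$.*

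*The constant $C$ depends only on $C_1$ and $\varrho$.*

**Proof.** Let $U=(0,\infty)$ in case (a), and $U=\{x:|x|>r\}$ in case (b). For $x\in U$, a step size $d=d_j$ in block $i$, and $A=\varepsilon_it_i$, we claim that
$$E\big[(|x+dN|+A)1_{\{x+dN\in U\}}\big]\le|x|+A. \tag{A.7}$$
We may assume $d>0$. Put $z=|x|/d$.

In case (a), the left side equals $x+A+dE(N-z)_+-AP(N>z)$. The claim follows from $E(N-z)_+\le P(N>z)$ and $A\ge d$.

In case (b), $E|x+dN|-|x|=2dE(N-z)_+\le2d\phi(z)$. With $v=\min(1,r/d)$,
$$P(|x+dN|\le r)\ge\phi(z)\int_{-v}^ve^{-t^2/2}\cosh(tz)\,dt\ge v\phi(z).$$
The claim follows because $Av\ge2d$.

Let $D_i$ be the event that $D$ holds and $S_k\in U$ for $k_i\le k\le k_I$. Put $x_i=E(|S_{k_i}|1_{D_i})$ and $y_i=t_iP(D_i)$. Run the walk in the direction of decreasing $k$. Iterating (A.7) over block $i$ gives
$$x_{i-1}\le x_i+\varepsilon_iy_i .$$
The increment over this block is independent of $(S_k)_{k\geq k_i}$, and is Gaussian with variance at least $t_i^2/C_1$. For $\chi>0$, split according to whether $|S_{k_{i-1}}|>\chi t_{i-1}$. This gives
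$$P(D_{i-1})\le\frac{x_{i-1}}{\chi t_{i-1}}+\frac{\chi C_1^{1/2}}{\varrho}P(D_i).$$
With $\chi=\varrho^2/(2C_1^{1/2})$, we get $y_{i-1}\le x_{i-1}/\chi+y_i/2$.

Hence $\mu_i=\max(x_i,\chi y_i/2)$ satisfies $\mu_{i-1}\le(1+2\varepsilon_i/\chi)\mu_i$, and so $\mu_0\le e^{2C_1/\chi}\mu_I$. By the Cauchy–Schwarz inequality, $\mu_I\le Ct_IP(D)^{1/2}$. Therefore $P(D_0)=y_0/t_0\le C\varrho^IP(D)^{1/2}$. ∎

## References

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Ann. Statist.* **34**, 2159-2179.

Cardot, H., Ferraty, F. and Sarda, P. (1999). Functional linear model. *Statist. Probab. Lett.* **45**, 11-22.

Denisov, D., Sakhanenko, A. and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.* **46**, 3313-3350.

Devroye, L. and Lugosi, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II*, 405-424. Birkhäuser, Boston.

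Dhillon, P. S., Foster, D. P., Kakade, S. M. and Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.* **14**, 1505-1511.

Ferraty, F., González-Manteiga, W., Martínez-Calvo, A. and Vieu, P. (2012). Presmoothing in functional linear regression. *Statist. Sinica* **22**, 69-94.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70-91.

Hazelton, M. L. (1998). Bias annihilating bandwidths for kernel density estimation at a point. *Statist. Probab. Lett.* **38**, 305-309.

Hellton, K. H. and Hjort, N. L. (2018). Fridge: focused fine-tuning of ridge regression for personalized predictions. *Statist. Medicine* **37**, 1290-1303.

Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* **412**, 108808.

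Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Sain, S. R. and Scott, D. W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.* **29**, 441-460.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41**, 463-501.
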